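\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\Ecut}{E_{\mathrm{cut}}}
\newcommand{\Gc}{G_{\mathrm c}}
\newcommand{\Gmin}{G_{\min}}
\newcommand{\KH}{K^{\mathrm H}}
\newcommand{\Kxc}{K^{\mathrm{xc}}}
\newcommand{\kSE}{\kappa_{\mathrm{SE}}}
\newcommand{\dcut}{\delta_{\mathrm{cut}}}
\newcommand{\docc}{\delta_{\mathrm{occ}}}
\newcommand{\Nham}{N^{\mathrm{Ham}}}
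\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Guaranteed convergence with fixed Sternheimer tolerances\\
for linear response in plane-wave electronic structure calculations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In plane-wave density functional theory, each product with the Dyson operator
requires the solution of one Sternheimer equation per occupied band. Herbst and
Sun gave inner tolerances under which inexact GMRES returns a residual below
$\tau$, provided that it converges. Their tolerances are proportional to $\tau$,
involve a singular value known only at the end, and contain a factor that can
decay quadratically with the length of the cell. We prove, in exact arithmetic,
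that inexact GMRES for a symmetric form of the Dyson equation terminates within
an explicit number of iterations. With warm-started restarts it suffices to
reduce every Sternheimer error by a fixed factor, so that $O(\log(1/\tau))$
Hamiltonian applications are enough. The constants depend on the quality of the
preconditioners and on two norm bounds for the exchange-correlation response.
In the random phase approximation, for a suitable preconditioner, the number of
Hamiltonian applications per band needed for a given relative error depends on
three energies only: a bound on the potential, the highest occupied eigenvalue,
and its distance to the first band that has not been computed. This
preconditioner uses the orbitals, but not the Hamiltonian. For local potentials
a plane-wave $f$-sum rule gives a second bound in terms of the plasma frequency
and, for Fermi--Dirac smearing, also controls the cost of preconditioning, both
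up to explicit truncation terms.
\end{abstract}

\noindent\textbf{Key words.} Density-functional perturbation theory, Dyson
equation, Sternheimer equation, inexact GMRES, nested linear problems, sum rules

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 65Z05, 81Q15, 81V55

\section{Introduction}

Polarisabilities, phonon spectra and many other measurable quantities describe
how the electronic ground state of a material reacts to a small perturbation.
Within Kohn--Sham density functional theory (DFT) they are computed by density
functional perturbation theory (DFPT)~\cite{Baroni,Gonze}. Its basic task is to
find the change $\delta\rho$ of the density caused by a change $\delta V_0$ of
the external potential, that is, to solve the Dyson equation
\begin{equation}\label{eq:dyson}
  \cE\,\delta\rho=\chi_0\,\delta V_0,\qquad \cE=1-\chi_0K .
\end{equation}
Here $K=\KH+\Kxc$ is the Hartree-exchange-correlation kernel and $\chi_0$ is the
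independent-particle susceptibility. In a plane-wave basis $\chi_0$ is applied
by solving one Sternheimer equation (SE) for each occupied band with the
conjugate gradient (CG) method. An iterative solver for \eqref{eq:dyson} is
therefore nested, and its cost is usually measured by the total number $\Nham$
of Hamiltonian applications.

Herbst and Sun~\cite{HS} combined a bound on the error caused by inexact SE
solves with the inexact GMRES theory of Simoncini and Szyld~\cite{SS}. Their
main result~\cite[Theorem~3.7]{HS} prescribes SE tolerances under which a small
estimated residual implies a true residual below $\tau$. It does not assert that
the estimated residual ever becomes small, and hence gives no bound on $\Nham$.
Its tolerances shrink with $\tau$ and with the spectral gap. They also shrink
with the norm of $K$ on the Krylov vectors, which can grow quadratically with
the length of the cell. The strategy recommended in~\cite{HS} discards the last
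two factors on heuristic and numerical grounds.

Our main contribution is a version of this theorem that guarantees convergence
and bounds the cost. We apply GMRES to a symmetric form of \eqref{eq:dyson}, in
an inner product defined by the preconditioner.
\begin{enumerate}
\item Theorem~\ref{thm:relaxed} gives relaxed SE tolerances which guarantee both
  accuracy and termination within an explicit number of iterations. They contain
  neither a singular value of the Hessenberg matrix nor the norm of $K$ on the
  Krylov vectors.
\item Theorem~\ref{thm:main} shows that, with warm-started restarts, one fixed
  number of CG steps per band suffices for \emph{every} target accuracy. The
  residual criterion of~\cite{HS} is met with $\Nham=O(\log(1/\tau))$, and we
  also bound the error in $\delta\rho$.
\item Corollary~\ref{cor:rpa} treats the random phase approximation (RPA),
  $\Kxc=0$. There the count per band for a given relative error depends only on
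  a bound for the potential, the highest occupied eigenvalue, and its distance
  $\gamma$ to the first band that has not been computed. The cell, the cut-off,
  the smearing and the gap above the occupied bands do not enter otherwise.
\end{enumerate}
The first two results hold for every monotone smearing and every symmetric
$\Kxc$ with $\cE$ invertible. They take as input the condition number of the
preconditioner and, beyond the RPA, upper bounds for two response norms. The
third uses a preconditioner that involves the orbitals. For local potentials and
Fermi--Dirac smearing we bound the cost of this preconditioner as well. The key
estimate is an $f$-sum rule for the discrete Hamiltonian
(Lemma~\ref{lem:sumrule}). It shows that the Sternheimer part of $\chi_0$
cancels the Coulomb divergence even in a metal, up to an explicit cut-off term.
All results concern exact arithmetic, and we report no numerical experiments.

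Our Krylov tools are known. Relaxed products were analysed in~\cite{SS,vdES},
convergence of relaxed GMRES in~\cite{GGL}, GMRES for perturbed matrices
in~\cite{SEM}, and inexact restarts in~\cite{SvdEvG}. Recent a priori bounds for
flexible GMRES~\cite{GN} concern inexact preconditioning. Warm starts with a
fixed inner accuracy are classical for Uzawa methods~\cite{EG,BPV}, and
variational DFPT~\cite{Gonze} avoids nesting by minimising over the orbital
responses. What we add is control of the constants for the discretised Dyson
equation, which these general results leave open.

On the physical side, extra bands were used to improve the SEs
in~\cite{CHKLS}, and preconditioners built from computed bands appear
in~\cite{AG}. Our splitting of $\chi_0$ resembles that of the constrained
RPA~\cite{cRPA}. Sum-rule bounds on dielectric constants are known for
insulators~\cite{Penn,OF}. The local density of states (LDOS) preconditioner is
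due to Herbst and Levitt~\cite{HL}. Levitt~\cite{Levitt} justified Kerker's
preconditioner~\cite{Kerker} for small defects in a crystal in the
finite-temperature reduced Hartree--Fock model. Our auxiliary
Lemma~\ref{lem:ldos} adapts the double-commutator argument of~\cite{FB,DLS}.

Section~\ref{sec:framework} sets up the discrete problem.
Section~\ref{sec:method} contains the method, its analysis and the
preconditioners. Four technical proofs are collected in the appendices.

\section{Mathematical framework}\label{sec:framework}

\subsection{The discretised Kohn--Sham Hamiltonian}

Let $\Omega\subset\R^3$ be a periodic cell and $\Gmin$ the length of the
shortest non-zero reciprocal lattice vector. We write $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and
$B[v]=\ip{v}{Bv}$ for the quadratic form of an operator $B$. Let $\Pi_{>R}$ be
the projector onto the plane waves with $|G|>R$, and put $\Gc=\sqrt{2\Ecut}$ and
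$\Pi=1-\Pi_{>\Gc}$. The Hamiltonian is
\[
  H=\Pi\bigl(-\tfrac12\Delta+U\bigr)\Pi\quad\text{on }\range(\Pi),
  \qquad -\bar U\le U\le0 .
\]
Here $U$ is a bounded self-adjoint operator, and $U\le 0$ only fixes the origin
of the energy. We call $U$ \emph{local} if it is multiplication by a function.
The eigenvalues of $H$ are $\epsilon_1\le\dots\le\epsilon_{N_{\mathrm b}}$, with
orthonormal eigenvectors $\phi_n$.

Let $f$ be a non-increasing occupation function with values in $[0,2]$. As
in~\cite{HS}, only the $N=N_{\mathrm{occ}}$ bands with $f(\epsilon_n)$ above a
threshold $\epsilon_{\mathrm{occ}}$ count as occupied, so that
$\epsilon_{N+1}>\epsilon_N$. We set $f_n=f(\epsilon_n)$ and
$d_n=-f'(\epsilon_n)$ for $n\le N$, and $f_n=d_n=0$ for $n>N$. The density is
$\rho=\sum_nf_n|\phi_n|^2$. Fermi--Dirac smearing is the case
$f(\epsilon)=2/(1+e^{(\epsilon-\epsilon_{\mathrm F})/T})$. An insulator at zero
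temperature has $f_n=2$ and $d_n=0$ for $n\le N$.

Densities and potentials, including $\delta V_0$, belong to the space $\cV$ of
real trigonometric polynomials with wave vectors in a finite symmetric set that
contains all $|G|\le2\Gc$. The Euclidean norm of grid values used in~\cite{HS}
is a fixed multiple of $\|\cdot\|$ on this space. We denote by $\cV_0$ the
subspace of functions with zero mean and set $L=-\Delta/(4\pi)$ on $\cV_0$. Then
$\KH$ equals $L^{-1}$ on $\cV_0$ and vanishes on constants, and
\begin{equation}\label{eq:poincare}
  \|V\|^2\le4\pi\Gmin^{-2}L[V],\qquad V\in\cV_0 .
\end{equation}
The kernel $\Kxc$ is any symmetric operator on $\cV$. We assume throughout that
$\cE$ is invertible, and write $\chi=\cE^{-1}\chi_0$.

\subsection{The susceptibility and the Sternheimer equations}

Put $X=-\chi_0$ and $V_{ln}=\ip{\phi_l}{V\phi_n}$. The sum-over-states
formula~\cite[Section~3.1]{CHKLS}, which the orbital expressions of~\cite{HS}
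implement, says that $X$ is the symmetric operator on $\cV$ with
\begin{equation}\label{eq:X}
  X[V]=\min_{c\in\R}\sum_{n,l}a_{ln}|V_{ln}-c\,\delta_{ln}|^2,\qquad
  a_{ln}=\begin{cases}
    (f_n-f_l)/(\epsilon_l-\epsilon_n),&\epsilon_l\ne\epsilon_n,\\
    d_n,&\epsilon_l=\epsilon_n .
  \end{cases}
\end{equation}
The minimising $c$ is the shift of the Fermi level. Since $a_{ln}\ge0$ we have
$X\ge0$. Moreover $X$ vanishes on constants and so maps into $\cV_0$.

Suppose that $M$ eigenpairs are known, where $N\le M<N_{\mathrm b}$. The setting
of~\cite[Theorem~3.7]{HS} is $M=N$, and $X$ does not depend on $M$. Let $Q$ be
the projector onto the span of the $\phi_l$ with $l>M$. For $n\le N$ define
\[
  A_n=(H-\epsilon_n)|_{\range(Q)},\qquad
  \gamma_n=\epsilon_{M+1}-\epsilon_n,\qquad \gamma=\gamma_N>0 .
\]
The SEs for a potential $V$ are
\begin{equation}\label{eq:SE}
  A_nu_n(V)=-Q(V\phi_n),\qquad n=1,\dots,N .
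\end{equation}
We split $X=X^P+X^Q$, where $X^P\ge0$ collects the terms of \eqref{eq:X} with
$n,l\le M$ and is applied explicitly. The remainder satisfies
\begin{equation}\label{eq:XQ}
  X^QV=-\sum_{n\le N}2f_n\Real\bigl(\overline{\phi_n}\,u_n(V)\bigr),\qquad
  X^Q[V]=\sum_{n\le N}2f_nA_n[u_n(V)] .
\end{equation}
Approximate solutions $u=(u_n)$ in $\range(Q)$ give the following approximation
of $\chi_0V$, and we measure their error in the energy norm:
\[
  \varrho(V,u)=-X^PV+\sum_{n\le N}2f_n\Real(\overline{\phi_n}\,u_n),\qquad
  \err(V,u)^2=\sum_{n\le N}2f_nA_n[u_n-u_n(V)] .
\]

Each SE is solved by CG with a preconditioner $B_n$ on $\range(Q)$, scaled such
that
\begin{equation}\label{eq:Bn}
  A_n^{-1}\le B_n\le\kappa_nA_n^{-1}.
\end{equation}
After $j$ steps the error in the $A_n$-norm has decreased by a factor of at most
$2e^{-2j/\sqrt{\kappa_n}}$~\cite[Chapter~6]{Saad}. For $0<\eta<1$, an
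\emph{$\eta$-sweep} consists of $\lceil\frac12\sqrt{\kappa_n}\ln(2/\eta)\rceil$
CG steps for each band $n\le N$. It multiplies $\err$ by at most $\eta$. Each
step costs one Hamiltonian application, and a non-zero initial guess costs one
more.

\section{An inexact GMRES method with guaranteed convergence}\label{sec:method}

\subsection{What limits the existing tolerances}

In~\cite[Theorem~3.7]{HS} the residual of the $n$-th SE at the $i$-th of $m$
GMRES iterations must be at most
\begin{equation}\label{eq:HSrule}
  C_{i,n}\,\frac{\sigma_m(\bm H_m)}{3m}\,\frac{\tau}{\|\widetilde r_{i-1}\|},
  \qquad
  C_{i,n}=\frac{\sqrt{|\Omega|}\,(\epsilon_{N+1}-\epsilon_n)}
  {2f_n\,\|Kv_i\|\,\|\bm F^{-1}\bm\Phi\|_{2,\infty}\sqrt{N_{\mathrm g}N}} .
\end{equation}
Here $v_i$ is the normalised Krylov vector, $\widetilde r_{i-1}$ the estimated
residual and $\bm H_m$ the final Hessenberg matrix. Further, $N_{\mathrm g}$ is
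the number of grid points, and $\|\bm F^{-1}\bm\Phi\|_{2,\infty}^2$ is the grid
maximum of $\sum_{n\le N}|\phi_n|^2$.

Two features of this rule motivate our approach. First, the early products must
be accurate to order $\tau$. If the outer iteration converges linearly, the
standard CG estimate therefore adds up to a cost that is quadratic in
$\log(1/\tau)$. Second, preconditioning does not keep $\|Kv_i\|$ bounded in
general. Take $U=0$, $\Kxc=0$, a cell of size $\ell\times1\times1$ with
$\ell\ge1$, and $\delta V_0=\cos(2\pi x_1/\ell)$. All operators on $\cV$ are then
Fourier multipliers. With or without the Kerker preconditioner, $v_1$ is a
multiple of $\delta V_0$, and $\|Kv_1\|=\ell^2/\pi$.

\subsection{Theoretical analysis}\label{sec:analysis}

\paragraph{A symmetric form of the Dyson equation.}
Factor $\Kxc=YJY^*$, where $Y:\R^{N_{\mathrm{xc}}}\to\cV$ and $J$ is diagonal
with entries $\pm1$. Such a factorisation always exists, and it is pointwise in
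the local density approximation. In the RPA we take $N_{\mathrm{xc}}=0$. For
$\xi=(V,\zeta)\in\cV_0\times\R^{N_{\mathrm{xc}}}$ let $C\xi=V+Y\zeta$, and define
\[
  \cJ=\diag(L,J),\qquad \cA=\cJ+C^*XC,\qquad g=-C^*X\delta V_0 .
\]
The vector $\xi_\star=(\KH\delta\rho,JY^*\delta\rho)$ satisfies
$C\xi_\star=K\delta\rho$ and $\cJ\xi_\star=C^*\delta\rho$. Hence
\eqref{eq:dyson} implies
\begin{equation}\label{eq:sym}
  \cA\xi_\star=g,\qquad \delta\rho=-X(\delta V_0+C\xi_\star).
\end{equation}
The upper left block of $\cA$ is $\cA_0=L+X$. In the RPA, $\cA=\cA_0$, and the
substitution $V=\KH x$ turns \eqref{eq:sym} back into \eqref{eq:dyson}.

We need a symmetric operator $p$ on $\cV_0$ and numbers $\kappa\ge1$, $\beta$,
$\mu$ such that
\begin{equation}\label{eq:adm}
  \cA_0\le p\le\kappa\cA_0,\qquad
  \beta\ge\|Y^*\chi_0Y\|,\qquad \mu\ge\|Y^*\chi Y\| .
\end{equation}
Section~\ref{sec:precond} constructs such operators $p$. In the RPA we take
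$\beta=\mu=0$. Set
\begin{equation}\label{eq:sigma}
  \cP=(2+\beta)\diag(p,1),\qquad
  \sigma=\frac1{\kappa(2+\beta)^2(1+\mu)},\qquad
  s=\begin{cases}\sqrt\sigma&\text{in the RPA},\\ \sigma&\text{otherwise}.\end{cases}
\end{equation}
Note that $s^2\le\sigma\le1/4$. Unknowns are measured in the norm
$\|\xi\|_\cP=\cP[\xi]^{1/2}$, and residuals in the dual norm
$\|r\|_*=\cP^{-1}[r]^{1/2}$.

\begin{lemma}\label{lem:spectrum}
Under \eqref{eq:adm} we have $C^*XC\le\cP$. The operator $\cP^{-1}\cA$ is
self-adjoint in the $\cP$-inner product, and its spectrum lies in
$[-1,-\sigma]\cup[\sigma,1]$. In the RPA it lies in $[\sigma,1]$.
\end{lemma}

\begin{proof}
By the triangle and Cauchy--Schwarz inequalities,
\[
  X[C\xi]\le\bigl(X[V]^{1/2}+\sqrt\beta\,|\zeta|\bigr)^2
  \le(1+\beta)\bigl(X[V]+|\zeta|^2\bigr).
\]
Therefore $|\cA[\xi]|\le L[V]+|\zeta|^2+X[C\xi]\le\cP[\xi]$. This proves the
first claim and shows that the spectrum lies in $[-1,1]$.

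Suppose $\cA\xi=(0,z)$ and put $x=-XC\xi$. The two block rows read $LV=x$ and
$J\zeta=Y^*x+z$. Hence $C\xi=Kx+YJz$, so that $x=\chi YJz$ and
\[
  \zeta=\Theta z,\qquad \Theta=J+JY^*\chi YJ .
\]
For $z=0$ we obtain $\xi=0$. Thus $\cA$ is invertible, and the lower right block
of $\cA^{-1}$ is $\Theta$, with $\|\Theta\|\le1+\mu$. Block elimination gives
\[
  \cA^{-1}=\diag(\cA_0^{-1},0)+Z\Theta Z^*,\qquad
  Z\zeta=(-\cA_0^{-1}XY\zeta,\ \zeta).
\]
The potential $W=\cA_0^{-1}XY\zeta$ satisfies
$\cA_0[W]=\ip{W}{XY\zeta}\le\cA_0[W]^{1/2}\sqrt\beta\,|\zeta|$, whence
$p[W]\le\kappa\beta|\zeta|^2$. Consequently
\[
  \|\cP^{1/2}\cA^{-1}\cP^{1/2}\|
  \le(2+\beta)\bigl(\kappa+(1+\kappa\beta)(1+\mu)\bigr)\le\sigma^{-1}.
\]
In the RPA, $\cA=\cA_0$ is positive definite.
\end{proof}

In these norms the SE errors propagate with constant one. The next lemma takes
the place of~\cite[Lemma~3.5]{HS}.

\begin{lemma}\label{lem:error}
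Let $V\in\cV$, let $u$ approximate the solutions of \eqref{eq:SE}, and put
$e=\varrho(V,u)+XV$. Then
\begin{equation}\label{eq:errbound}
  \|e\|\le\|X\|^{1/2}\err(V,u),\qquad \|C^*e\|_*\le\err(V,u).
\end{equation}
Moreover, in terms of the residuals $z_n=A_nu_n+Q(V\phi_n)$,
\begin{equation}\label{eq:errres}
  \err(V,u)^2\le\sum_{n\le N}\frac{2f_n}{\gamma_n}\|z_n\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $W\in\cV$, equations \eqref{eq:SE} and \eqref{eq:XQ} and the Cauchy--Schwarz
inequality give
\[
  |\ip We|=\Bigl|\sum_{n\le N}2f_n\Real\ip{u_n(W)}{A_n(u_n-u_n(V))}\Bigr|
  \le X^Q[W]^{1/2}\err(V,u).
\]
Now use $X^Q[W]\le\|X\|\|W\|^2$, and $X^Q[C\xi]\le\cP[\xi]$ from
Lemma~\ref{lem:spectrum}. Finally
$A_n[u_n-u_n(V)]=A_n^{-1}[z_n]\le\|z_n\|^2/\gamma_n$.
\end{proof}

\paragraph{Relaxed tolerances.}
By \emph{inexact GMRES} for $\cA\xi=\widetilde g$ we mean GMRES for
$\cP^{-1}\cA\xi=\cP^{-1}\widetilde g$ in the $\cP$-inner product, started from
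zero. For each Arnoldi vector $v_i$, the product $\cA v_i$ is replaced by
\[
  \cJ v_i-C^*\varrho(Cv_i,u^{(i)}),
\]
where $u^{(i)}$ approximately solves the SEs for the potential $Cv_i$. If the
vectors $\cP v_i$ are stored along with the $v_i$, each iteration needs one
application of $\cP^{-1}$ and none of $\cP$. We write $\widetilde r_i$ for the
residual of the Hessenberg least-squares problem, so that
$\|\widetilde r_0\|=\|\widetilde g\|_*$. Given a tolerance $\tau$, the method
stops as soon as $\|\widetilde r_i\|\le\tau/2$.

\begin{theorem}\label{thm:relaxed}
Assume \eqref{eq:adm}, let $0<\tau<\|\widetilde g\|_*$, and define
\begin{equation}\label{eq:eta}
  m=2\Bigl\lceil\frac{\sqrt3}{s}\ln\frac{4\|\widetilde g\|_*}{\tau}\Bigr\rceil,
  \qquad
  \eta_i=\min\Bigl\{\frac{\sigma}{4m}\frac{\tau}{\|\widetilde r_{i-1}\|},\
  \frac{s^2}{16\sqrt m}\Bigr\}.
\end{equation}
Suppose that at each iteration $i$ one of the following holds:
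\begin{enumerate}
\item[(a)] for all $n\le N$, the residual norm of the $n$-th SE is at most
  $\sqrt{\gamma_n/(2f_nN)}\;\eta_i$;
\item[(b)] $u^{(i)}$ is obtained by an $\eta$-sweep from zero, with
  $\eta\le\eta_i$.
\end{enumerate}
Then inexact GMRES stops after at most $m$ iterations, and the returned vector
satisfies $\|\widetilde g-\cA\xi\|_*\le\tau$.
\end{theorem}

The proof uses the following estimate for Chebyshev polynomials $\mathsf T_j$,
which is proved in Appendix~\ref{app:cheb}.

\begin{lemma}\label{lem:cheb}
If $B$ is self-adjoint with $\|B\|\le1$ and $F$ is arbitrary, then
$\|\mathsf T_j(B+F)\|\le\mathsf T_j(1+\|F\|)$ for all $j\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
In case (a), \eqref{eq:errres} gives $\err(Cv_i,u^{(i)})\le\eta_i$. The same
holds in case (b), because $\err(Cv_i,0)^2=X^Q[Cv_i]\le\|v_i\|_\cP^2=1$. Write
$\widehat\cA=\cP^{-1}\cA$, and take all operator norms with respect to
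$\|\cdot\|_\cP$. By \eqref{eq:errbound} the computed product is
$\widehat\cA v_i+e_i$ with $\|e_i\|_\cP\le\eta_i$.

Suppose that $j\le m$ iterations have been performed, and let
$E=\sum_{i\le j}e_i\ip{v_i}{\cP\,\cdot\,}$. Then
\[
  (\widehat\cA+E)\bm V_j=\bm V_{j+1}\bm H_j,\qquad
  \|E\|\le\Bigl(\sum_{i\le j}\eta_i^2\Bigr)^{1/2}\le\frac{s^2}{16}\le\frac\sigma{16},
\]
where $\bm V_j=[v_1,\dots,v_j]$. So these iterations are those of exact GMRES for
$\widehat\cA+E$. By Lemma~\ref{lem:spectrum}, $\sigma_j(\bm H_j)\ge\sigma/2$. In
particular a breakdown implies $\widetilde r_j=0$.

\emph{Termination.} Assume that iteration $j=m$ is reached. Put
$q(t)=(t+s^2/\sigma)(t-\sigma)$. In both cases of \eqref{eq:sigma} we have
$0\le q\le2$ on the spectrum of $\widehat\cA$, and $q(0)=-s^2$. Thus
$B=1-q(\widehat\cA)$ is self-adjoint with $\|B\|\le1$. The difference
$F=q(\widehat\cA)-q(\widehat\cA+E)$ satisfies
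$\|F\|\le(3+\|E\|)\|E\|\le s^2/4$. The polynomial
$\mathsf T_{m/2}(1-q(t))/\mathsf T_{m/2}(1+s^2)$ has degree $m$ and equals $1$
at $t=0$. The minimal residual property and Lemma~\ref{lem:cheb} give
\[
  \frac{\|\widetilde r_m\|}{\|\widetilde r_0\|}
  \le\frac{\mathsf T_{m/2}(1+s^2/4)}{\mathsf T_{m/2}(1+s^2)}
  =\frac{\cosh(m\theta')}{\cosh(m\theta)}\le2e^{-m(\theta-\theta')},
\]
with $\theta=\arsinh(s/\sqrt2)$ and $\theta'=\arsinh(s/\sqrt8)$. Since
$\theta-\theta'\ge(s/\sqrt8)(1+s^2/2)^{-1/2}\ge s/(2\sqrt3)$, the choice of $m$
yields $\|\widetilde r_m\|\le\tau/2$.

\emph{Accuracy.} Let the method stop at $j\le m$ with $\xi=\bm V_jy$.
By~\cite[Lemma~5.1]{SS}, the least-squares solution satisfies
$|y_i|\le\|\widetilde r_{i-1}\|/\sigma_j(\bm H_j)$. Hence
\[
  \|\widetilde g-\cA\xi\|_*\le\|\widetilde r_j\|+\sum_{i\le j}\eta_i|y_i|
  \le\frac\tau2+j\,\frac{\sigma\tau}{4m}\,\frac2\sigma\le\tau .\qedhere
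\]
\end{proof}

\paragraph{Fixed tolerances.}
The tolerances \eqref{eq:eta} still decrease with $\tau$. To avoid this we ask
each GMRES run only for a fixed reduction. One set of orbital responses is
carried from run to run and supplies the residual at the restart.

\begin{algorithm}[Warm-started inexact GMRES]\label{alg}
Given $\delta V_0$ and a number $k\ge0$ of cycles, let $\eta_\star=s^3/260$.
\begin{enumerate}
\item Set $\xi=0$. Compute $u$ by an $\eta_\star$-sweep from zero for the
  potential $\delta V_0$.
\item Repeat $k$ times:
  \begin{enumerate}
  \item Set $\widetilde g=C^*\varrho(\delta V_0+C\xi,u)-\cJ\xi$.
  \item Compute $\xi'$ by inexact GMRES for $\cA\xi'=\widetilde g$ with tolerance
    $\|\widetilde g\|_*/5$, using one $\eta_\star$-sweep from zero per product.
    (If $\widetilde g=0$, take $\xi'=0$.)
  \item Replace $\xi$ by $\xi+\xi'$. Update $u$ by an $\eta_\star$-sweep for the
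    potential $\delta V_0+C\xi$, \emph{started from the current $u$}.
  \end{enumerate}
\item Return $x=\varrho(\delta V_0+C\xi,u)$.
\end{enumerate}
\end{algorithm}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\cE$ be invertible, assume \eqref{eq:Bn} and \eqref{eq:adm}, and let
$\sigma,s$ be given by \eqref{eq:sigma}. Every GMRES run in
Algorithm~\ref{alg} stops after at most $13/s$ iterations, and
\begin{align}
  \|x-\delta\rho\|&\le\frac{2^{1-k}}{\sigma}\,\|\chi_0\|\,\|\delta V_0\|,
  \label{eq:mainerr}\\
  \Nham&\le(k+1)\,\frac{21}{s}\,\ln\Bigl(\frac{31}{s}\Bigr)
  \sum_{n\le N}\sqrt{\kappa_n}.\label{eq:maincost}
\end{align}
Here $\Nham$ counts the Hamiltonian applications made in all SE solves. In
particular, for any $\tau>0$, the true residual satisfies
$\|\chi_0\delta V_0-\cE x\|\le\tau$ as soon as
\begin{equation}\label{eq:k}
  2^k\ge\frac{2\,\|\cE\|\,\|\chi_0\|\,\|\delta V_0\|}{\sigma\tau}.
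\end{equation}
\end{theorem}

\begin{proof}
In step 2(b), the number $m$ of \eqref{eq:eta} is
$2\lceil\sqrt3\ln(20)/s\rceil\le13/s$. Since
$\|\widetilde r_{i-1}\|\le\|\widetilde g\|_*$ and $\sigma\ge s^2$, we have
$\eta_i\ge s^2/(20m)\ge\eta_\star$. Theorem~\ref{thm:relaxed}(b) therefore
applies to every run.

Let $t_j=2^{-j}\|X\|^{1/2}\|\delta V_0\|$. We claim that after $j$ cycles
\begin{equation}\label{eq:inv}
  \|g-\cA\xi\|_*\le t_j,\qquad \err(\delta V_0+C\xi,u)\le t_j/4 .
\end{equation}
For $j=0$, the bound $C^*XC\le\cP$ gives
$\|g\|_*\le X[\delta V_0]^{1/2}\le t_0$. Also $\err(\delta V_0,0)\le t_0$, and
$\eta_\star\le1/4$.

Assume \eqref{eq:inv} for some $j$. As
$g-\cA\xi=-C^*X(\delta V_0+C\xi)-\cJ\xi$, Lemma~\ref{lem:error} shows that
$\widetilde g$ differs from $g-\cA\xi$ by at most $t_j/4$. Thus
$\|\widetilde g\|_*\le5t_j/4$ and $\|\widetilde g-\cA\xi'\|_*\le t_j/4$, which
gives $\|g-\cA(\xi+\xi')\|_*\le t_j/2=t_{j+1}$. By Lemma~\ref{lem:spectrum},
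\[
  \|\xi'\|_\cP\le\sigma^{-1}\|\cA\xi'\|_*\le\frac{3t_j}{2\sigma}.
\]
The solutions of the SEs depend linearly on the potential. Before the sweep in
step 2(c) we therefore have
\[
  \err\bigl(\delta V_0+C(\xi+\xi'),u\bigr)
  \le\frac{t_j}4+X^Q[C\xi']^{1/2}
  \le\frac{t_j}{4}+\|\xi'\|_\cP\le\frac{2t_j}{\sigma}.
\]
Since $\eta_\star\le\sigma/16$, the sweep reduces this to at most
$t_j/8=t_{j+1}/4$. This proves \eqref{eq:inv}.

By \eqref{eq:sym},
\[
  x-\delta\rho=\bigl(x+X(\delta V_0+C\xi)\bigr)-XC(\xi-\xi_\star).
\]
Lemma~\ref{lem:error} bounds the first term by $\|X\|^{1/2}t_k/4$.
Lemma~\ref{lem:spectrum} bounds the second by
$\|X\|^{1/2}\|\xi-\xi_\star\|_\cP\le\|X\|^{1/2}t_k/\sigma$. This gives
\eqref{eq:mainerr}, and \eqref{eq:k} follows by applying $\cE$.

Finally, a cycle contains at most $m+1\le14/s$ sweeps, and step 1 contains one.
For band $n$ a sweep needs at most
$\frac12\sqrt{\kappa_n}\ln(520/s^3)+2\le\frac32\sqrt{\kappa_n}\ln(31/s)$
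Hamiltonian applications. This yields \eqref{eq:maincost}.
\end{proof}

Theorem~\ref{thm:main} reaches the same residual criterion
as~\cite[Theorem~3.7]{HS}, without assuming convergence and with inner solves
that do not depend on $\tau$. The Coulomb divergence appears in \eqref{eq:k}
through $\|\cE\|\le1+\|\chi_0\|(4\pi\Gmin^{-2}+\|\Kxc\|)$, and so affects the
cost only logarithmically. It does not appear in \eqref{eq:mainerr}. It remains
to show that it need not appear in $\kappa$ either.

\subsection{Preconditioning the Dyson equation}\label{sec:precond}

We give three choices of $p$, summarised in Table~\ref{tab}. The first relies on
the usual kinetic energy preconditioner for the SEs.

\begin{lemma}\label{lem:kinetic}
Let $c_n=(\epsilon_{M+1}+2\bar U+1)/\gamma_n$. Then
$B_n=c_nQ(1+\bar U-\frac12\Delta)^{-1}Q$ satisfies \eqref{eq:Bn} with
\begin{equation}\label{eq:kSE}
  \kappa_n=2c_n\le\kSE:=2+\frac{2(\epsilon_N+2\bar U+1)}{\gamma}.
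\end{equation}
\end{lemma}

\begin{proof}
On $\range(\Pi)$ let $R=1+\bar U-\frac12\Delta$ and $H'=H+2\bar U+1$. Then
$R\le H'\le2R$, so $H'^{-1}\le R^{-1}\le2H'^{-1}$. The projector $Q$ commutes
with $H'$. Since $\epsilon_n\ge-\bar U$, comparing eigenvalues gives
$A_n\le H'\le c_nA_n$ on $\range(Q)$. Combining the two chains proves
\eqref{eq:Bn}, and $c_n\le c_N=\kSE/2$.
\end{proof}

From now on $B_n$ denotes this preconditioner. Replacing $A_n^{-1}$ by $B_n$ in
$X^Q$ defines an operator $\widehat X^Q$ that does not involve $H$:
\[
  \widehat X^Q[V]=\sum_{n\le N}2f_nB_n[Q(V\phi_n)] .
\]

The other two choices rest on the quantity
\[
  S[V]=\sum_{n,l}(f_n-f_l)(\epsilon_l-\epsilon_n)|V_{ln}|^2
  +\frac{\Ecut}2\sum_nf_n\|\Pi_{>\Gc}(V\phi_n)\|^2 .
\]
All its terms are non-negative, and it does not change when a constant is added
to $V$. Without a cut-off, the first sum equals $\int\rho|\nabla V|^2$ by the
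$f$-sum rule. The proof of that identity uses that $U$ and $V$ commute, which
fails after projection by $\Pi$. We measure the defect by the Fourier tails
\[
  \vartheta=\max_{R\in\{\Gc/2,\Gc\}}
  \Bigl\|\sum_nf_n|\Pi_{>R}(U\phi_n)|^2\Bigr\|_\infty ,
\]
and put
\[
  \omega^2=4\pi\|\rho\|_\infty\Bigl(1+\frac{32\bar U^2}{\Ecut^2}\Bigr),\qquad
  \dcut=2\sqrt{\|\rho\|_\infty\vartheta}+\frac{16\,\vartheta}{\Ecut}.
\]
Up to the factor in brackets, $\omega$ is the plasma frequency at the maximal
density.

\begin{lemma}[Plane-wave sum rule]\label{lem:sumrule}
Let $U$ be local and $\epsilon_N\le\Ecut/2$. For all $V\in\cV_0$,
\[
  \gamma^2X^Q[V]\le S[V]\le\omega^2L[V]+\dcut\|V\|^2 .
\]
\end{lemma}

The proof is given in Appendix~\ref{app:sumrule}. Apart from the cut-off term,
the lemma states that $X^Q\le(\omega/\gamma)^2L$. The long-wavelength divergence
of $\cE$ in a metal thus comes from the part $X^P$, which requires no SE.

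To approximate $X^P$ as well, let $D=\sum_nd_n|\phi_n|^2$ be the LDOS, and let
$D_{\min}$ and $D_{\max}$ be its extreme values. Following~\cite{HL}, put
$X_D[V]=\min_c\int_\Omega D(V-c)^2$. The effect of the occupation threshold is
measured by
\[
  \docc=\Bigl\|\sum_{n\le N:\ \epsilon_{N+1}-\epsilon_n<\sqrt{12}\,T}
  \frac{2f_n|\phi_n|^2}{\epsilon_{N+1}-\epsilon_n}\Bigr\|_\infty .
\]
For Fermi--Dirac smearing $|f'|\le f/T$, so each $f_n$ in this sum is at most
$32\,\epsilon_{\mathrm{occ}}$. The next lemma is proved in
Appendix~\ref{app:ldos}.

\begin{lemma}\label{lem:ldos}
For Fermi--Dirac smearing with $0<T\le\Ecut/24$ and all $V\in\cV_0$,
\[
  |X[V]-X_D[V]|\le\frac{S[V]}{12T^2}+\docc\|V\|^2 .
\]
\end{lemma}

With $t_+=\max\{t,0\}$, define
\begin{equation}\label{eq:nu}
  \nu=\frac1{\gamma^2}\Bigl(\omega^2+\frac{4\pi\dcut}{\Gmin^2}\Bigr),\qquad
  \nu_T=\frac{\omega^2}{12T^2}+\frac{4\pi}{\Gmin^2}
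  \Bigl(\frac{\dcut}{12T^2}+\docc-\frac{D_{\min}}2\Bigr)_+ .
\end{equation}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Choice & $p$ & $\kappa$ & Additional assumptions\\
\midrule
\texttt{kin} & $L+X^P+\widehat X^Q$ & $\kSE$ & none\\[2pt]
\texttt{sum} & $(1+\nu)L+X^P$ & $1+\nu$ & $U$ local, $\epsilon_N\le\Ecut/2$\\[2pt]
\texttt{ldos} & $(1+\nu_T)L+\frac32X_D$ & $3+4\nu_T$
  & as for \texttt{sum}; Fermi--Dirac, $0<T\le\Ecut/24$\\
\bottomrule
\end{tabular}
\caption{Preconditioners for the Dyson equation. None of them requires an
application of $H$, and \texttt{ldos} uses the orbitals only through $D$.}
\label{tab}
\end{table}

\begin{proposition}\label{prop:precond}
Each row of Table~\ref{tab} satisfies $\cA_0\le p\le\kappa\cA_0$ under the
listed assumptions.
\end{proposition}

\begin{proof}
For \texttt{kin}, Lemma~\ref{lem:kinetic} gives
$X^Q\le\widehat X^Q\le\kSE X^Q$. For \texttt{sum}, Lemma~\ref{lem:sumrule} and
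\eqref{eq:poincare} give $0\le X^Q\le\nu L$. For \texttt{ldos}, note that
$X_D[V]\ge D_{\min}\|V\|^2$ on $\cV_0$. Lemmas~\ref{lem:sumrule}
and~\ref{lem:ldos} and \eqref{eq:poincare} then imply
\[
  |X[V]-X_D[V]|\le\nu_TL[V]+\tfrac12X_D[V].
\]
One side of this inequality gives $\cA_0\le p$. The other gives
$X_D\le2X+2\nu_TL$, and hence $p\le(1+4\nu_T)L+3X$.
\end{proof}

\begin{remark}
For an insulator at zero temperature with $M=N$ we have $X^P=0$, and
\texttt{sum} is just a multiple of $L$. If $D_{\min}>0$, replacing $X_D$ by
$D_{\max}$ in \texttt{ldos} gives a Kerker preconditioner, with
$\kappa=(3+4\nu_T)D_{\max}/D_{\min}$.
\end{remark}

\subsection{Scaling with system size and temperature}

In the RPA, $\sigma=1/(4\kappa)$ and $s=1/(2\sqrt\kappa)$. Inserting
Lemma~\ref{lem:kinetic} and Proposition~\ref{prop:precond} into
Theorem~\ref{thm:main} gives the following bounds.

\begin{corollary}\label{cor:rpa}
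Let $\Kxc=0$ and $0<\varepsilon<1$. Take $p$ and $\kappa$ from a row of
Table~\ref{tab} whose assumptions hold, and let
$k=\lceil\log_2(8\kappa/\varepsilon)\rceil$. Then Algorithm~\ref{alg} returns $x$
with $\|x-\delta\rho\|\le\varepsilon\|\chi_0\|\|\delta V_0\|$, and
\[
  \frac{\Nham}{N}\le42\,(k+1)\sqrt{\kappa\,\kSE}\;\ln(62\sqrt\kappa).
\]
For \texttt{kin}, both the inner accuracy $\eta_\star$ and this bound depend only
on $\varepsilon$, $\bar U$, $\epsilon_N$ and $\gamma$.
\end{corollary}

For a metal, keeping $\gamma$ fixed requires a number $M-N$ of extra converged
bands that is typically proportional to the volume. The corollary then provides
a rigorous substitute for dropping the gap and $\|Kv_i\|$ from
\eqref{eq:HSrule}. Beyond the RPA, the bounds of Theorem~\ref{thm:main} are
uniform over any family of systems on which $\kappa$, $\kSE$, $\beta$ and $\mu$
stay bounded. We do not estimate $\beta$ and $\mu$.

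For \texttt{sum} and \texttt{ldos}, the length of the cell enters \eqref{eq:nu}
explicitly only through the truncation terms. In $\nu_T$ it disappears as soon
as $\dcut/(12T^2)+\docc\le D_{\min}/2$. In $\nu$ it does not disappear at a fixed
cut-off. For analytic potentials, however, a slowly growing cut-off controls it,
as the following result from Appendix~\ref{app:tails} shows.

\begin{proposition}\label{prop:tails}
Let $U$ be local and analytic in a neighbourhood of
$\{x+\mathrm iy:|y|\le a\}$, with $|U|\le U_a$ on this set. Suppose that the
reciprocal lattice has a unit cell of diameter at most $b$, and that
$\Ecut\ge1$. Then $\|\rho\|_\infty\le c$ and $\dcut\le c\,e^{-a\Gc/4}$, where $c$
depends only on $a$, $b$, $U_a$ and an upper bound for $\epsilon_N$.
\end{proposition}

Under these assumptions, $\nu\gamma^2$ is bounded independently of the cell and
of the smearing whenever $\Gc\ge(8/a)\ln(1/\Gmin)$. For fixed $\gamma$, the
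choice \texttt{sum} then solves the RPA Dyson equation with
$O(\sqrt{\kSE}\log(2/\varepsilon))$ Hamiltonian applications per band. This is
the order of the standard CG bound for a \emph{single} application of $\chi_0$.

The count $\Nham$ ignores the cost of applying $p^{-1}$. For \texttt{ldos} this
is one scalar elliptic problem. For \texttt{kin} and \texttt{sum} it is not
negligible, since a product with $p$ needs Fourier transforms of all occupied
bands. The next result bounds the number of these products.

\begin{proposition}\label{prop:work}
Let the assumptions of \texttt{ldos} hold, and denote the entries of that row by
$p_D$ and $\kappa_D$. Let $\cA_0\le p\le\kappa\cA_0$. Then there is a symmetric
operator $\widetilde p$ with $\cA_0\le\widetilde p\le2\kappa\cA_0$ whose inverse
can be applied with $\lceil\sqrt{\kappa\kappa_D}\,\rceil$ applications of $p$ and
of $p_D^{-1}$.
\end{proposition}

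\begin{proof}
The spectrum of $p_D^{-1}p$ lies in $[1/\kappa_D,\kappa]$. Let $q$ be the
Chebyshev polynomial of degree $\lceil\sqrt{\kappa\kappa_D}\,\rceil$ for this
interval, normalised by $q(0)=1$. Then $|q|\le2e^{-2}<1/3$ on the interval.
Chebyshev iteration from zero applies the symmetric operator
$R=(1-q(p_D^{-1}p))p^{-1}$, which satisfies
$\frac23p^{-1}\le R\le\frac43p^{-1}$. Hence $\widetilde p=\frac43R^{-1}$
satisfies $p\le\widetilde p\le2p$.
\end{proof}

In the RPA, using this approximation of \texttt{sum}, one cycle therefore costs
$O(\sqrt{\kappa\kSE}\log(2\kappa))$ Hamiltonian applications per band and
$O(\kappa\sqrt{\kappa_D})$ applications of $X^P$ and $p_D^{-1}$, where
$\kappa=1+\nu$. The conditioning $\kSE$ of the SEs and the temperature-dependent
constant $\kappa_D$ thus contribute additively to the work.

\section{Conclusions}

We have turned the conditional accuracy guarantee of~\cite{HS} into a
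convergence theorem with an explicit cost. For a symmetric form of the Dyson
equation, a fixed number of CG steps per Sternheimer solve gives any accuracy
$\tau$ with $O(\log(1/\tau))$ Hamiltonian applications. In the RPA the constant
per band can be made to depend only on $\bar U$, $\epsilon_N$ and $\gamma$. For
local potentials the plane-wave sum rule also identifies the role of the plasma
frequency and of the two truncations of the model.

Several questions remain. Our constants are worst-case bounds, and we have not
tested whether the method is faster than the heuristic strategies of~\cite{HS}
on systems of moderate size. Beyond the RPA the algorithm needs upper bounds for
$\beta$ and $\mu$, and its cost bound grows like $\kappa$ instead of
$\sqrt\kappa$, up to logarithms. Finally, we have not treated rounding errors,
inexact eigenpairs, Brillouin zone sampling, or a sum rule for non-local
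pseudopotentials.

\appendix

\section{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}

We use the standard stability argument for the Chebyshev recurrence;
see~\cite{MMS} for a related use. The operators $Z_j=\mathsf T_j(B+F)$ satisfy
$Z_0=1$, $Z_1=B+F$ and $Z_{j+1}=2BZ_j-Z_{j-1}+2FZ_j$. Let $\mathsf U_j$ be the
Chebyshev polynomials of the second kind. By induction, for $j\ge1$,
\[
  Z_j=\mathsf T_j(B)+\mathsf U_{j-1}(B)FZ_0
  +2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(B)FZ_i .
\]
Since $\|\mathsf T_j(B)\|\le1$ and $\|\mathsf U_i(B)\|\le i+1$, we obtain
\[
  \|Z_j\|\le1+j\|F\|\|Z_0\|+2\|F\|\sum_{i=1}^{j-1}(j-i)\|Z_i\| .
\]
The scalar case, with $1$ in place of $B$ and $\|F\|$ in place of $F$, shows that
the numbers $\mathsf T_j(1+\|F\|)$ satisfy this recursion with equality. The
claim follows by induction.\qed

\section{Proof of Lemma~\ref{lem:sumrule}}\label{app:sumrule}

For $n\le N$ and $l>M$ we have $f_l=0$ and $\epsilon_l-\epsilon_n\ge\gamma$.
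Hence
\[
  X^Q[V]=\sum_{n\le N,\ l>M}\frac{2f_n|V_{ln}|^2}{\epsilon_l-\epsilon_n}
  \le\frac1{\gamma^2}\sum_{n\le N,\ l>M}2f_n(\epsilon_l-\epsilon_n)|V_{ln}|^2
  \le\frac{S[V]}{\gamma^2}.
\]

For the second inequality fix $n\le N$. Put $h=-\frac12\Delta+U-\epsilon_n$,
without projection, and $\psi_n=U\phi_n$. Then $h\phi_n=\Pi_{>\Gc}\psi_n$. For
$v=V\phi_n$, the identity
$|\nabla v|^2=|\phi_n|^2|\nabla V|^2
+\Real\bigl(\nabla(V^2\overline{\phi_n})\cdot\nabla\phi_n\bigr)$ gives
\begin{equation}\label{eq:ims}
  h[v]=\frac12\int_\Omega|\phi_n|^2|\nabla V|^2
  +\Real\ip{V^2\phi_n}{\Pi_{>\Gc}\psi_n}.
\end{equation}
Split $v=y+w$ with $y=\Pi v$. The Laplacian does not couple $y$ and $w$, and
$\ip{w}{Uy}=\ip{w}{Uv}-U[w]$. Therefore
\[
  h[v]=h[y]+2\Real\ip{w}{Uv}+\bigl(-\tfrac12\Delta-U-\epsilon_n\bigr)[w].
\]
The last term is at least $\frac12\Ecut\|w\|^2$, because $U\le0$ and
$\epsilon_n\le\Ecut/2$. As $Uv=V\psi_n$, the middle term is at least
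$-\frac14\Ecut\|w\|^2-4\Ecut^{-1}\|\Pi_{>\Gc}(V\psi_n)\|^2$. Since
$h[y]=\sum_l(\epsilon_l-\epsilon_n)|V_{ln}|^2$, it follows that
\[
  \sum_l(\epsilon_l-\epsilon_n)|V_{ln}|^2+\frac{\Ecut}4\|w\|^2
  \le h[v]+\frac4{\Ecut}\|\Pi_{>\Gc}(V\psi_n)\|^2 .
\]
Multiply by $2f_n$ and sum over $n$. After symmetrising in $n$ and $l$, the left
side becomes $S[V]$. Using \eqref{eq:ims} and the pointwise Cauchy--Schwarz
inequality in $n$, we find
\begin{equation}\label{eq:Sbound}
  S[V]\le\|\rho\|_\infty\|\nabla V\|^2+2\sqrt{\|\rho\|_\infty\vartheta}\,\|V\|^2
  +\frac8{\Ecut}\sum_nf_n\|\Pi_{>\Gc}(V\psi_n)\|^2 .
\end{equation}
Write $V_>=\Pi_{>\Gc/2}V$ and $V_<=V-V_>$. A product of two functions with
frequencies at most $\Gc/2$ lies in $\range(\Pi)$. Hence
\[
  \Pi_{>\Gc}(V\psi_n)=\Pi_{>\Gc}\bigl(V_>\psi_n+V_<\,\Pi_{>\Gc/2}\psi_n\bigr).
\]
The last sum in \eqref{eq:Sbound} is thus at most
$2\bar U^2\|\rho\|_\infty\|V_>\|^2+2\vartheta\|V\|^2$. Finally
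$\|V_>\|^2\le2\|\nabla V\|^2/\Ecut$ and $\|\nabla V\|^2=4\pi L[V]$, which gives
the claim.\qed

\section{Proof of Lemma~\ref{lem:ldos}}\label{app:ldos}

Let $\bar d_{ln}=(d_n+d_l)/2$. For $c\in\R$, expanding $(V-c)\phi_n$ in the
eigenbasis gives
\begin{equation}\label{eq:Dexp}
  \int_\Omega D(V-c)^2=\sum_{n,l}\bar d_{ln}|V_{ln}-c\,\delta_{ln}|^2
  +\sum_nd_n\|\Pi_{>\Gc}(V\phi_n)\|^2 .
\end{equation}
Since $d_n\le f_n/T\le f_n\Ecut/(24T^2)$, the last sum is at most $1/(12T^2)$
times the second sum in $S[V]$. It remains to compare $a_{ln}$ with
$\bar d_{ln}$. They agree if $\epsilon_l=\epsilon_n$, and both vanish if
$n,l>N$. By symmetry we may assume $e:=\epsilon_l-\epsilon_n>0$.

Suppose first that $n,l\le N$. Put
$x_n=(\epsilon_n-\epsilon_{\mathrm F})/(2T)$ and $t=x_l-x_n=e/(2T)$. Then
$f_n=1-\tanh x_n$ and $d_n=1/(2T\cosh^2x_n)$, so that
\[
  a_{ln}=\sqrt{d_nd_l}\,\frac{\sinh t}{t},\qquad
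  \bar d_{ln}=\sqrt{d_nd_l}\,\cosh\Bigl(\ln\frac{\cosh x_l}{\cosh x_n}\Bigr).
\]
The function $\ln\cosh$ is $1$-Lipschitz. Therefore
\[
  1-\frac{t^2}6\le\frac t{\sinh t}\le\frac{\bar d_{ln}}{a_{ln}}
  \le t\coth t\le1+\frac{t^2}3,
\]
and $|a_{ln}-\bar d_{ln}|\le a_{ln}t^2/3=(f_n-f_l)\,e/(12T^2)$.

Now let $n\le N<l$, so that $a_{ln}=f_n/e$ and $\bar d_{ln}\le f_n/(2T)$. The
inequality of arithmetic and geometric means gives
$\bar d_{ln}-a_{ln}\le f_ne/(16T^2)$. In the other direction,
$a_{ln}-\bar d_{ln}\le f_n/e$. This is at most $f_ne/(12T^2)$ if
$\epsilon_{N+1}-\epsilon_n\ge\sqrt{12}\,T$. For the remaining $n$ it is at most
$f_n/(\epsilon_{N+1}-\epsilon_n)$. Since $\sum_l|V_{ln}|^2\le\|V\phi_n\|^2$,
these remaining pairs, counted in both orders, contribute at most
$\docc\|V\|^2$.

For every $c$, the sum in \eqref{eq:X} thus differs from \eqref{eq:Dexp} by at
most $S[V]/(12T^2)+\docc\|V\|^2$. This bound does not depend on $c$, so it also
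holds for the difference of the minima.\qed

\section{Proof of Proposition~\ref{prop:tails}}\label{app:tails}

We use exponential weights in Fourier space, in the manner of Combes and Thomas.
For a unit vector $\mathbf n\in\R^3$ let $\Lambda=\mathbf n\cdot(-\mathrm i\nabla)$.
For $0\le t\le1$, the operator $U_t=e^{ta\Lambda}Ue^{-ta\Lambda}$ is
multiplication by $U(\cdot-\mathrm ita\mathbf n)$, so $\|U_t\|\le U_a$. Let
$\psi\in\range(\Pi)$ with $\|\psi\|=1$. The function
$y(t)=e^{ta\Lambda}e^{-tH}\psi$ solves
\[
  y'=\bigl(a\Lambda+\tfrac12\Delta-\Pi U_t\Pi\bigr)y .
\]
Since $a\Lambda+\frac12\Delta\le a^2/2$, Gr\"onwall's inequality gives
$\|y(1)\|\le e^{a^2/2+U_a}$. For $\varphi=Ue^{-H}\psi$ we have
$e^{a\Lambda}\varphi=U_1y(1)$. Summing over the six coordinate directions, we
obtain for the coefficients of $\varphi$ in the normalised plane-wave basis
\[
  \sum_Ge^{2a|G|_\infty}|\widehat\varphi_G|^2\le c_1:=6U_a^2e^{a^2+2U_a}.
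\]
Now $2|G|_\infty\ge\frac87|G|$, and the reciprocal unit cell has volume
$(2\pi)^3/|\Omega|$. By the Cauchy--Schwarz inequality and comparison with an
integral,
\[
  |(\Pi_{>R}\varphi)(x)|^2\le\frac{c_1}{|\Omega|}\sum_{|G|>R}e^{-2a|G|_\infty}
  \le c_2e^{-aR},\qquad
  c_2=\frac{c_1e^{ab/7}}{(2\pi)^3}\int_{\R^3}e^{-a|G|/7}\,\mathrm dG .
\]
The linear functional $\lambda(\psi)=(\Pi_{>R}Ue^{-H}\psi)(x)$ on $\range(\Pi)$
therefore has $\|\lambda\|^2\le c_2e^{-aR}$. As
$f_n\le2e^{2(\epsilon_N-\epsilon_n)}$ for all $n$,
\[
  \sum_nf_n|(\Pi_{>R}U\phi_n)(x)|^2
  \le2e^{2\epsilon_N}\sum_n|\lambda(\phi_n)|^2\le2c_2e^{2\epsilon_N}e^{-aR}.
\]
Hence $\vartheta\le2c_2e^{2\epsilon_N}e^{-a\Gc/2}$. The same argument without the
factor $\Pi_{>R}U$ bounds $\|\rho\|_\infty$. The bound on $\dcut$ now follows
from its definition.\qed

\begin{thebibliography}{99}\small

\bibitem{AG} P.-M. Anglade and X. Gonze, \emph{Preconditioning of
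self-consistent-field cycles in density-functional theory: the extrapolar
method}, Phys. Rev. B, 78 (2008), 045126.

\bibitem{cRPA} F. Aryasetiawan, M. Imada, A. Georges, G. Kotliar, S. Biermann,
and A. I. Lichtenstein, \emph{Frequency-dependent local interactions and
low-energy effective models from electronic structure calculations}, Phys. Rev.
B, 70 (2004), 195104.

\bibitem{Baroni} S. Baroni, S. de Gironcoli, A. Dal Corso, and P. Giannozzi,
\emph{Phonons and related crystal properties from density-functional
perturbation theory}, Rev. Mod. Phys., 73 (2001), pp.~515--562.

\bibitem{BPV} J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, \emph{Analysis of
the inexact Uzawa algorithm for saddle point problems}, SIAM J. Numer. Anal., 34
(1997), pp.~1072--1092.

\bibitem{CHKLS} E. Canc\`es, M. F. Herbst, G. Kemlin, A. Levitt, and B. Stamm,
\emph{Numerical stability and efficiency of response property calculations in
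density functional theory}, Lett. Math. Phys., 113 (2023); arXiv:2210.04512.

\bibitem{DLS} F. J. Dyson, E. H. Lieb, and B. Simon, \emph{Phase transitions in
quantum spin systems with isotropic and nonisotropic interactions}, J. Stat.
Phys., 18 (1978), pp.~335--383.

\bibitem{EG} H. C. Elman and G. H. Golub, \emph{Inexact and preconditioned Uzawa
algorithms for saddle point problems}, SIAM J. Numer. Anal., 31 (1994),
pp.~1645--1661.

\bibitem{FB} H. Falk and L. W. Bruch, \emph{Susceptibility and fluctuation},
Phys. Rev., 180 (1969), pp.~442--444.

\bibitem{GGL} L. Giraud, S. Gratton, and J. Langou, \emph{Convergence in backward
error of relaxed GMRES}, SIAM J. Sci. Comput., 29 (2007), pp.~710--728.

\bibitem{Gonze} X. Gonze, \emph{First-principles responses of solids to atomic
displacements and homogeneous electric fields: implementation of a
conjugate-gradient algorithm}, Phys. Rev. B, 55 (1997), pp.~10337--10354.

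\bibitem{GN} S. G\"uttel and L. Nyman, \emph{An Elman-type bound for flexible
GMRES}, arXiv:2612.06045, 2026.

\bibitem{HL} M. F. Herbst and A. Levitt, \emph{Black-box inhomogeneous
preconditioning for self-consistent field iterations in density functional
theory}, J. Phys.: Condens. Matter, 33 (2021), 085503.

\bibitem{HS} M. F. Herbst and B. Sun, \emph{Efficient Krylov methods for linear
response in plane-wave electronic structure calculations}, arXiv:2505.02319,
2025.

\bibitem{Kerker} G. P. Kerker, \emph{Efficient iteration scheme for
self-consistent pseudopotential calculations}, Phys. Rev. B, 23 (1981),
pp.~3082--3084.

\bibitem{Levitt} A. Levitt, \emph{Screening in the finite-temperature reduced
Hartree--Fock model}, Arch. Ration. Mech. Anal., 238 (2020), pp.~901--927.

\bibitem{MMS} C. Musco, C. Musco, and A. Sidford, \emph{Stability of the Lanczos
method for matrix function approximation}, in Proc. 29th ACM-SIAM Symposium on
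Discrete Algorithms, 2018.

\bibitem{OF} Y. Onishi and L. Fu, \emph{Universal relation between energy gap and
dielectric constant}, arXiv:2401.04180, 2024.

\bibitem{Penn} D. R. Penn, \emph{Wave-number-dependent dielectric function of
semiconductors}, Phys. Rev., 128 (1962), pp.~2093--2097.

\bibitem{Saad} Y. Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd
ed., SIAM, 2003.

\bibitem{SEM} J. A. Sifuentes, M. Embree, and R. B. Morgan, \emph{GMRES
convergence for perturbed coefficient matrices, with application to approximate
deflation preconditioning}, SIAM J. Matrix Anal. Appl., 34 (2013),
pp.~1066--1088.

\bibitem{SS} V. Simoncini and D. B. Szyld, \emph{Theory of inexact Krylov
subspace methods and applications to scientific computing}, SIAM J. Sci.
Comput., 25 (2003), pp.~454--477.

\bibitem{SvdEvG} G. L. G. Sleijpen, J. van den Eshof, and M. B. van Gijzen,
\emph{Restarted GMRES with inexact matrix-vector products}, in Numerical
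Analysis and Its Applications, Lecture Notes in Comput. Sci. 3401, Springer,
2005.

\bibitem{vdES} J. van den Eshof and G. L. G. Sleijpen, \emph{Inexact Krylov
subspace methods for linear systems}, SIAM J. Matrix Anal. Appl., 26 (2004),
pp.~125--153.

\end{thebibliography}
\end{document}
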